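\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oline}{\overline}

\begin{document}
\title{A Short Proof of Convergence and Stability \\ for Laplacian Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Leeb's theorem that the Laplacian pyramids extension algorithm converges and is stable once its bandwidths fall below a fixed multiple of the sample separation. One comparison of a sum with an integral replaces the point counting and dyadic decomposition of the original proof. The argument gives explicit constants and requires only integrability of the kernel in place of power decay.
\end{abstract}

\section{Introduction}
\label{sec-intro}

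This paper concerns the Laplacian pyramids (LP) algorithm of Rabin and Coifman \cite{rabin}, which adapts an image coding scheme of Burt and Adelson \cite{burt} to the extension of functions from scattered samples. Its basic theory is due to Leeb \cite[Propositions 2.4 and 2.5]{leeb}. For a decreasing radial kernel with sufficiently fast power decay, he found a bandwidth threshold, proportional to the separation of the samples and independent of their number, with two properties. First, if the bandwidths eventually stay below it, then LP converges geometrically to the data. Second, if they stay below it from level $m$ on, then the extension is at most a universal constant times $2^m$ times the size of the data.

The substantial step in \cite{leeb} is a bound on the weight that one sample gives to all the others. It is obtained by counting the samples in a ball of arbitrary radius, cutting space into dyadic annuli, estimating the kernel on each annulus by the decay condition, and summing over the annuli.

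We show that these four steps can be replaced by one. Each weight is dominated by a single dilate of the kernel on a small ball around its sample. The balls are disjoint, so the total weight is controlled by the integral of the kernel. No points are counted, and no decay exponent appears. The resulting theorem covers more kernels, and its threshold is given by a formula that is optimal up to a factor independent of the kernel and the dimension.

Section \ref{sec-intro} continues with the algorithm, earlier work, and the hypotheses. The complete proof occupies Sections \ref{sec-estimate}--\ref{sec-stability} and uses no outside results. Sections \ref{sec-packed} and \ref{sec-square} give two examples that show the limits of the statements, and Section \ref{sec-conclusion} concludes.

\subsection{The Laplacian pyramids algorithm}

Let $x_1,\dots,x_n$ be distinct points of $\R^p$, $n \ge 2$, and let $\oline f = (f(x_1),\dots,f(x_n))^T$ be the data. A profile $\Phi \ge 0$ and positive bandwidths $\sigma_0,\sigma_1,\dots$ determine the weights
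\begin{align}
\label{eq-weights}
P_\ell(x,x_j) = \frac{\Phi(|x-x_j|/\sigma_\ell)}{\sum_{k=1}^n \Phi(|x-x_k|/\sigma_\ell)},
\qquad x \in \R^p.
\end{align}
If the denominator vanishes, as it may far from the samples when $\Phi$ has compact support, the weights are set to $0$. Starting from $f_{-1} = 0$, LP repeatedly adds a weighted average of the current residuals:
\begin{align}
\label{eq-lp}
d_\ell(x_j) = f(x_j) - f_{\ell-1}(x_j),
\qquad
f_\ell(x) = f_{\ell-1}(x) + \sum_{j=1}^n P_\ell(x,x_j)\, d_\ell(x_j),
\qquad \ell \ge 0.
\end{align}

\subsection{Other analyses of kernel-based methods}

With a constant bandwidth, \eqref{eq-lp} is $L_2$ boosting \cite{buhlmann} of the Nadaraya--Watson estimator. That case has been studied through the spectrum of the smoothing matrix \cite{marzio, cornillon}, and it is shown in \cite{cornillon} that kernels which are not positive definite can cause divergence. For shrinking Gaussian kernels, Fern\'andez, Rabin, Fishelov and Dorronsoro \cite{fernandez} analyze a continuous version of LP with the Fourier transform. The residual recursion \eqref{eq-recursion} below is standard in this literature. The only earlier proof of Leeb's theorem known to us is his own.

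We keep the plan of \cite{leeb}: estimate row sums, and then let the residual grow by at most $2$ at each coarse level and shrink by $2$ at each fine level. Our stability argument is a condensed form of his. The real change is in the row sum estimate. Counting points in shells is the customary way to bound such sums in scattered data approximation, as in Narcowich and Ward \cite{narcowich}. Integrating over disjoint balls is also an old device, being a multivariate form of the integral test; a version of it is used for the Lennard-Jones potential in \cite{yuhjtman}. We claim only its application to LP. The balls we integrate over are the ones whose volumes Leeb uses for counting.

\subsection{Notation and hypotheses}

We write $|\cdot|$ for the Euclidean norm, $V$ for the volume of the unit ball of $\R^p$, and
\begin{align}
\delta = \min_{i \ne j} |x_i - x_j|.
\end{align}
As in \cite{leeb}, a bar means restriction to the samples: $\oline f_\ell$ is the vector with entries $f_\ell(x_i)$, and $\oline P_\ell$ is the matrix with entries $P_\ell(x_i,x_j)$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector, the supremum norm of a function on $\R^p$, and the induced norm of a matrix, which is its largest absolute row sum.

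Throughout, $\Phi:[0,\infty) \to [0,1]$ is nonincreasing, $\Phi(0) = 1$, and
\begin{align}
\label{eq-mass}
M = \frac{1}{V} \int_{\R^p} \Phi(|u|)\, du < \infty.
\end{align}
(If $M=0$, then every $\oline P_\ell$ is the identity, and any positive number may replace $M$.) The hypothesis in \cite{leeb} is that
\begin{align}
\label{eq-decay}
\Phi(r) \le C r^{-q} \quad \text{for all } r > 0, \text{ where } q > p.
\end{align}
This implies \eqref{eq-mass}, since $\min\{1, C|u|^{-q}\}$ is integrable on $\R^p$.

\section{Analysis of LP: convergence and stability}

We first prove one estimate that holds at every bandwidth. Convergence and stability are then read off from it.

\subsection{A bound on the matrices $I - \oline P_\ell$}
\label{sec-estimate}

\begin{prop}
\label{prop-estimate}
For every $\ell \ge 0$,
\begin{align}
\|I - \oline P_\ell\|_\infty \le 2 \min\big\{1,\; M (3\sigma_\ell/\delta)^p \big\}.
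\end{align}
\end{prop}

\begin{proof}
Fix $i$, and translate so that $x_i = 0$. Row $i$ of $\oline P_\ell$ is a probability vector, so row $i$ of $I - \oline P_\ell$ has absolute sum $2a$, where $a = \sum_{j \ne i} P_\ell(x_i,x_j) \le 1$.

The open balls $B_j$ with centers $x_j$ and radius $\delta/2$ are disjoint. If $j \ne i$ and $w \in B_j$, then $|w| \le |x_j| + \delta/2 \le \frac32 |x_j|$. Since the denominator of \eqref{eq-weights} at $x_i$ is at least $\Phi(0) = 1$, and $\Phi$ is nonincreasing,
\begin{align}
P_\ell(x_i,x_j) \le \Phi\Big(\frac{|x_j|}{\sigma_\ell}\Big) \le \Phi\Big(\frac{2|w|}{3\sigma_\ell}\Big).
\end{align}
Integrate over $w \in B_j$ and sum over $j \ne i$:
\begin{align}
\label{eq-integral}
V \Big(\frac{\delta}{2}\Big)^p a
\le \int_{\R^p} \Phi\Big(\frac{2|w|}{3\sigma_\ell}\Big)\, dw
= V M \Big(\frac{3\sigma_\ell}{2}\Big)^p.
\end{align}
Thus $a \le M(3\sigma_\ell/\delta)^p$.
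\end{proof}

\subsection{Convergence of LP}
\label{sec-convergence}

Evaluating \eqref{eq-lp} at the samples and subtracting from $\oline f$ gives
\begin{align}
\label{eq-recursion}
d_0 = \oline f, \qquad d_{\ell+1} = \oline f - \oline f_\ell = (I - \oline P_\ell)\, d_\ell.
\end{align}
The next statement contains \cite[Proposition 2.4]{leeb}. As there, the threshold depends on $\epsilon$, the dimension and the kernel, and on the samples only through $\delta$.

\begin{prop}
\label{prop-convergence}
For $0 < \epsilon < 1$, let
\begin{align}
c(\epsilon) = \frac13 \Big(\frac{\epsilon}{2M}\Big)^{1/p}.
\end{align}
Then $\|I - \oline P_\ell\|_\infty < \epsilon$ whenever $\sigma_\ell < c(\epsilon)\delta$. If $\sigma_\ell < c(\epsilon)\delta$ for all $\ell > L$, then
\begin{align}
\|\oline f_{\ell+1} - \oline f\|_\infty \le \epsilon\, \|\oline f_\ell - \oline f\|_\infty,
\qquad \ell \ge L,
\end{align}
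and so $\oline f_\ell \to \oline f$.
\end{prop}

\begin{proof}
The condition $\sigma_\ell < c(\epsilon)\delta$ says that $2M(3\sigma_\ell/\delta)^p < \epsilon$. Apply Proposition \ref{prop-estimate}, and then \eqref{eq-recursion}.
\end{proof}

\subsection{Stability of LP}
\label{sec-stability}

Let $c = c(1/2)$. The following contains \cite[Proposition 2.5]{leeb}, and bounds the extension on all of $\R^p$.

\begin{prop}
\label{prop-stability}
If $\sigma_k < c\delta$ for all $k \ge m$, where $m \ge 0$ is an integer, then
\begin{align}
\|f_\ell\|_\infty \le 3 \cdot 2^m\, \|\oline f\|_\infty, \qquad \ell \ge 0.
\end{align}
Moreover, $f_\ell$ converges uniformly on $\R^p$ to a function that interpolates the data.
\end{prop}

Geometric bandwidths, with or without a plateau, are a special case.

\begin{cor}
\label{cor-geometric}
Let $\sigma_\ell = \max\{\sigma_0/\mu^\ell, \sigma^*\}$, where $\mu > 1$ and $0 \le \sigma^* < c\delta$, and put $t = \log_\mu 2$. Then
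\begin{align}
\label{eq-geometric}
\|f_\ell\|_\infty \le 6 \max\Big\{1, \Big(\frac{\sigma_0}{c\delta}\Big)^t\Big\}\, \|\oline f\|_\infty,
\qquad \ell \ge 0.
\end{align}
\end{cor}

\begin{proof}[Proof of Proposition \ref{prop-stability}]
By Proposition \ref{prop-estimate}, $\|I - \oline P_k\|_\infty$ is at most $2$ for $k < m$ and at most $1/2$ for $k \ge m$. The weights in \eqref{eq-lp} are nonnegative with sum at most $1$, so \eqref{eq-lp} and \eqref{eq-recursion} give
\begin{align}
\|f_k - f_{k-1}\|_\infty \le \|d_k\|_\infty \le 2^{m - |k-m|}\, \|\oline f\|_\infty,
\qquad k \ge 0.
\end{align}
Since $\sum_{j \in \mathbb{Z}} 2^{-|j|} = 3$, summing over $k$ proves both the bound and the uniform convergence. The limit interpolates because $d_k \to 0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-geometric}]
Apply Proposition \ref{prop-stability} with the least $m \ge 0$ for which $\sigma_0/\mu^m < c\delta$. Either $m = 0$, or $2^{m-1} = (\mu^{m-1})^t \le (\sigma_0/(c\delta))^t$.
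\end{proof}

This completes the proof of the theorem. Two remarks show that nothing quantitative in \cite{leeb} has been lost. First, the stability argument works for any $c$ such that $\sigma_k < c\delta$ implies $\|I - \oline P_k\|_\infty \le 1/2$, and so also for Leeb's constant. Second, under \eqref{eq-decay} his proof gives row sums of order $(\sigma_\ell/\delta)^q$, and so does ours. The balls $B_j$, $j \ne i$, lie in $\{|w| \ge \delta/2\}$. Restricting the integral in \eqref{eq-integral} to this set and inserting \eqref{eq-decay} yields
\begin{align}
\|I - \oline P_\ell\|_\infty
\le \frac{2}{V} \Big(\frac{3\sigma_\ell}{\delta}\Big)^p \int_{|u| \ge \delta/(3\sigma_\ell)} C|u|^{-q}\, du
= \frac{2Cp}{q-p} \Big(\frac{3\sigma_\ell}{\delta}\Big)^q.
\end{align}

\subsection{Example: samples filling a ball}
\label{sec-packed}

This example shows that $M$ is the right quantity to put in the threshold. Drop assumption \eqref{eq-mass}, and suppose instead that for some $c' > 0$ and all finite sample sets, $\sigma_\ell < c'\delta$ implies $\|I - \oline P_\ell\|_\infty < 1$.

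Fix $\sigma_\ell < c'$ and $R > 1$. Starting from the origin, choose samples in $\{|w| \le R\}$ at mutual distances at least $1$, until no more can be added. Then $\delta \ge 1$. With $S = \sum_j \Phi(|x_j|/\sigma_\ell)$, the row of $I - \oline P_\ell$ belonging to the origin has absolute sum $2(1 - 1/S)$. Hence $S < 2$.

Let $|w| \le R$, and let $x_j$ be a sample nearest to $w$. Then $|w - x_j| < 1$ by maximality. Also $|w - x_j| \le |w|$ because the origin is a sample, so $|x_j| \le 2|w|$. Therefore
\begin{align}
\int_{|w| \le R} \Phi\Big(\frac{2|w|}{\sigma_\ell}\Big)\, dw
\le \sum_j \int_{|w - x_j| < 1} \Phi\Big(\frac{|x_j|}{\sigma_\ell}\Big)\, dw
= VS < 2V.
\end{align}
Letting $R \to \infty$ and then $\sigma_\ell \to c'$ gives $M(c'/2)^p \le 2$. So the norm bound of Proposition \ref{prop-convergence} holds with a positive threshold if and only if the kernel is integrable. When $0 < M < \infty$, we also obtain
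\begin{align}
c' \le 2\,(2/M)^{1/p} = 6 \cdot 8^{1/p}\, c(1/2) \le 48\, c(1/2).
\end{align}
These conclusions concern the norm bound. They do not assert that LP diverges at larger bandwidths.

\subsection{Example: alternating data on a square}
\label{sec-square}

For $\sigma_0 \ge c\delta$, the factor in \eqref{eq-geometric} is $6c^{-t}(\sigma_0/\delta)^t$, which has the form given in \cite[Corollary 2.6]{leeb}. That corollary is printed with no lower bound on $\sigma_0$, and with no mention that its constant depends on $\mu$. Both qualifications are implicit in its derivation, and neither can be removed.

For the first, take $\oline f = (1,\dots,1)^T$. Then $\oline f_\ell = \oline f$ for all $\ell \ge 0$, whereas $(\sigma_0/\delta)^t \to 0$ as $\sigma_0 \to 0$.

For the second, we use a negative eigenvalue, the source of divergence identified in \cite{cornillon}. Let the samples be the vertices of the unit square in $\R^2$, in cyclic order. Take $\oline f = (1,-1,1,-1)^T$, $\Phi(r) = 4/(4 + r^8)$ and $\sigma_\ell = \mu^{-\ell}$. Then \eqref{eq-decay} holds and $\sigma_0 = \delta = 1$. Since $\Phi(1) = 4/5$ and $\Phi(\sqrt2) = 1/5$,
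\begin{align}
\oline P_0 \oline f = \frac{1 - 8/5 + 1/5}{1 + 8/5 + 1/5}\, \oline f = -\frac17\, \oline f.
\end{align}
As $\mu \downarrow 1$, each $\oline P_k$ tends to $\oline P_0$, so by \eqref{eq-recursion} $\|\oline f_\ell\|_\infty$ tends to $(8/7)^{\ell+1} - 1$ for each fixed $\ell$. This is unbounded in $\ell$, while $(\sigma_0/\delta)^t = 1$. Hence no single constant serves for all $\mu > 1$.

\section{Conclusion}
\label{sec-conclusion}

Leeb's convergence and stability theorem follows from the residual recursion and the single integral comparison \eqref{eq-integral}. Beyond monotonicity and normalization, the proof uses only the integral of the kernel. That integral also determines, up to an absolute factor, the largest ratio of bandwidth to separation below which a step of LP contracts the residual in the maximum norm for every set of samples.

\end{document}
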